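# Byzantine Machine Learning: sequential MultiKrum and the sharp gain from rescoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** MultiKrum aggregates $n$ vectors, $f$ of them adversarial, by scoring them once and averaging the $m$ best. Bareilles, Bouaziz, Fageot and El Mhamdi recently bounded its robustness coefficient. We determine how far this coefficient improves when the scores are recomputed after each selection, as in the earliest definition of the rule and in the first stage of Bulyan. We construct an explicit attack on the sequential rule, and prove that it is asymptotically the worst case whenever $n-m$ exceeds a fixed multiple of $f$. When $f\ll n-m$, the coefficient is asymptotic to $(n-m)/(n+m)$, whereas MultiKrum cannot go below $\min(1,(n-m)/m)$. For small $f/n$, a suitable sequential rule is strictly more robust than MultiKrum with any value of $m$. As a by-product, we show that Bulyan has a robustness coefficient of optimal order.

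## 1 Introduction

In Byzantine machine learning, a server combines vectors sent by $n$ workers, of which $f$ may lie. Its aggregation rule should return a point close to the honest average. The *robustness coefficient* $\kappa^\star$ of [BBFE26] measures this by the worst ratio between the squared error and the honest variance.

The main subject of [BBFE26] is MultiKrum, which averages the $m$ vectors of smallest Krum score. When $f\ll n$, the upper bound obtained there is flat until $m\approx0.17n$, then decreases to about $1$. At $m=n-f$, the most promising choice, the same work proves the lower bound $4f/(n-2f)$ for $n>3f$. It is natural to ask how much can be gained while still averaging $m$ inputs chosen by Krum scores.

There is a second way to choose them: take the Krum winner, remove it, rescore the other vectors, and repeat [BEGS17a]. This requires no new distance computations. Its effect on robustness is unclear at first sight, since the Byzantine proportion grows whenever an honest vector is removed.

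We show that rescoring helps, and we quantify the gain. The mechanism is that selecting a vector removes a neighbor of the vectors around it. A cluster can therefore keep winning only if it is large, and a large cluster is close to the honest average.

### 1.1 Contributions

- We construct a lower bound on the coefficient of sequential MultiKrum (Theorem 3) and prove a matching upper bound (Theorem 1). Together they give the exact limit of the coefficient on an open set of proportions $(f/n,m/n)$.
- We prove lower bounds on MultiKrum for every $m$ (Theorem 4). When $f\ll n-m$, rescoring gains an asymptotic factor of at least $2$ for all $m\ge n/3$, and at least $3$ at $m=n/2$.
- We separate the two families even after tuning $m$. As $f/n\to0$, every MultiKrum has coefficient at least $4f/n$, while the sequential rule achieves $(3.81+o(1))f/n$ for even $f$ (Theorem 2 and Corollary 2).

Section 2 defines the rules. Section 3 states the results and gives the constructions, and Section 4 proves the upper bounds. Section 5 evaluates the formulas, and Section 6 lists what remains open. Bulyan is treated in Appendix C.

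### 1.2 Background & Related Work

**Attacks.** Standard attacks on distance-based rules craft vectors that pass the selection [EGR18, BBG19]. In our worst case, no Byzantine vector is ever selected. The adversary only lowers the scores of an unrepresentative honest cluster.

**Defenses / aggregation rules.** The sequential rule is the $m$-Krum of [BEGS17a, Section 6], and the one-shot rule appears in [BEGS17b]. Both remain in use; see [TJL26] for a discussion of the distinction. Bulyan [EGR18] follows the sequential selection with a coordinate-wise filter.

**Notions of robustness.** The coefficient $\kappa^\star$ is the best constant in the $(f,\kappa)$-robustness of [AFG+23]. The guarantees of [BEGS17a, EGR18] for the sequential rule and Bulyan concern $(\alpha,f)$-resilience with i.i.d. honest vectors. Bounds in terms of the honest diameter or radius are known for one-shot MultiKrum [FGG+22] and for a single-pass variant of Bulyan [SPK26].

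**Known results on MultiKrum's robustness.** The closest work is [BBFE26], which treats the one-shot rule. We know of no earlier bound on $\kappa^\star$ specific to the sequential rule with $m>1$, or to Bulyan. From [AFG+23, BBFE26] we borrow the idea of comparing a winner's score with an average of honest scores. The examples of Theorem 4 adapt those of [BBFE26, Theorems 3 and 4].

| | One-shot | Sequential |
|---|---|---|
| Upper bound | $\min\big((1+\sqrt2)^2,\frac nm\big)$ [BBFE26] | $\frac{n-m}{n+m}$ (**this work**) |
| Lower bound | $\min\big(1,\frac{n-m}{m}\big)$ (**this work**) | $\frac{n-m}{n+m}$ (**this work**) |

*Table 1: Bounds on $\kappa^\star$, up to a factor $1+o(1)$, when $(f+1)/(n-m)\to0$.*

## 2 Robustness of aggregators

**Notations.** The inputs are $x_1,\dots,x_n\in\mathbb R^d$, and $n>2f$. We write
$$h=n-f,\qquad N=n-f-m.$$
For $I\subset[n]$, we let $\bar x_I$ be the mean of $(x_i)_{i\in I}$, and
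$$V(I)=\sum_{i\in I}\|x_i-\bar x_I\|^2,\qquad Q(I)=\sum_{i\in I}\|x_i\|^2,\qquad \Sigma_I=\frac{V(I)}{|I|}.$$
Empty sums are zero. All constants hidden in $O(\cdot)$ are absolute.

### 2.1 Two versions of MultiKrum

For $R\subset[n]$ with $|R|>f$, the *score* of $x\in\mathbb R^d$ in $R$ is
$$s_R(x)=\min_{T\subset R,\ |T|=|R|-f}\ \sum_{j\in T}\|x-x_j\|^2.$$
We call a minimizing set $T$ a *neighborhood* of $x$ in $R$.

**Definition 1.** *One-shot $m$-MultiKrum*, for $1\le m\le n-f$, averages the $m$ inputs with smallest $s_{[n]}$.

*Sequential $m$-MultiKrum*, for $1\le m\le n-2f$, starts from $R_1=[n]$. In round $t$, it picks $i_t\in R_t$ minimizing $s_{R_t}(x_i)$ and sets $R_{t+1}=R_t\setminus\{i_t\}$. With $z_t=x_{i_t}$, its output is $\bar z=\frac1m\sum_{t=1}^m z_t$.

**Remark 1.** Our results hold for every way of breaking ties. As in [AFG+23, BBFE26], a score involves $|R|-f-1$ other vectors. The original score of [BEGS17a] involves $|R|-f-2$, and is our score with parameter $f+1$.

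### 2.2 The robustness coefficient

**Definition 2** ([BBFE26]). The robustness coefficient $\kappa^\star(F)$ of a rule $F$ is the smallest $\kappa$ such that
$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\kappa\,\Sigma_S$$
for all inputs and all $S\subset[n]$ of size $h$.

Indices in $S$ are called *honest*, and the others *Byzantine*. We write $\kappa^\star_m$ and $\kappa^{\rm seq}_m$ for the coefficients of the one-shot and sequential rules. Every rule satisfies $\kappa^\star\ge f/(n-2f)$ [AFG+23, Proposition 6].

## 3 The bounds on sequential MultiKrum's $\kappa^{\rm seq}_m$

For $0\le b<N$, define
$$A(b)=N\,\frac{(1-\varepsilon)^2}{2+\varepsilon+\varepsilon^2},\qquad \varepsilon=\frac bN.$$
We abbreviate $A=A(f)$ and set
$$K(n,f,m)=\frac{N-A}{m+A}.$$
In particular, $K(n,0,m)=(n-m)/(n+m)$.

### 3.1 Two upper bounds

**Theorem 1** (Sharp upper bound). *There are absolute constants $C_0,C$ with the following property. Assume $N\ge\max(1,8f)$, and assume that $N\ge C_0f$ or $m\le A$. Then, in every dimension,*
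$$\kappa^{\rm seq}_m\le K(n,f,m)+C\,\frac{\sqrt N}{n}.$$

Since $K$ is of order $N/n$, the relative error is $O(N^{-1/2})$. The next bound is explicit and covers every admissible $m$.

**Theorem 2** (Uniform upper bound). *Assume $N\ge\max(1,f)$. Then, in every dimension,*
$$\kappa^{\rm seq}_m\le\frac Nm+c\,\frac{fh}{m^2}$$
*with $c=4$. One may take $c=2.31$ if $N\ge3f/2$, and $c=1.94$ if $N\ge2f$.*

Both theorems are proved in Section 4.

### 3.2 Two lower bounds

Our first construction matches Theorem 1.

**Theorem 3** (Sequential MultiKrum's lower bound). *If $d\ge3$ and $N\ge\max(2,3f)$, then $\kappa^{\rm seq}_m\ge K(n,f,m)$.*

*Proof.* Put $\varepsilon=f/N$, $k=N-f\ge2$ and $v=(1+\varepsilon)(1-3\varepsilon)\in[0,1]$. Let $e$ be a unit vector. Let $\theta_1,\dots,\theta_k$ be unit vectors equally spaced on a circle orthogonal to $e$, so that $\sum_i\theta_i=0$. The inputs are
$$\begin{cases}
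m\text{ honest vectors}&0,\\
k\text{ honest vectors}&u_i=-(1+\varepsilon)e+\sqrt v\,\theta_i,\\
f\text{ honest vectors}&w=-(3+\varepsilon)e,\\
f\text{ Byzantine vectors}&y=(1-\varepsilon)e.
\end{cases}$$
The squared distances satisfy
$$\|u_i\|^2=2(1-\varepsilon^2),\quad\|u_i-u_j\|^2\le4v,\quad\|u_i-w\|^2=\|u_i-y\|^2=4+v,\quad\|w-y\|^2=16.$$

Suppose that only zeros have been selected so far, and that $a\ge1$ zeros remain. The $f$ farthest vectors from $0$ or from $u_i$ can be taken to be the copies of $w$. The current scores are therefore
$$\begin{aligned}
s(0)&=2k(1-\varepsilon^2)+f(1-\varepsilon)^2=N(1-\varepsilon)^2(2+3\varepsilon),\\
s(u_i)&=2kv+f(4+v)+2a(1-\varepsilon^2)=s(0)+2a(1-\varepsilon^2).
\end{aligned}$$
The neighborhoods of $w$ and $y$ contain every $u_i$, so their scores are at least $4k=4N(1-\varepsilon)>s(0)$. Hence a zero is selected again. By induction, $\bar z=0$.

Finally,
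$$\sum_{i\in S}x_i=-N(1+3\varepsilon)e,\qquad Q(S)=N(1+3\varepsilon)(2+\varepsilon+\varepsilon^2).$$
Thus $h^2\|\bar x_S\|^2=(N-A)\,Q(S)$. As $Q(S)=h(\Sigma_S+\|\bar x_S\|^2)$, we obtain $\|\bar x_S\|^2/\Sigma_S=(N-A)/(m+A)$. ∎

The second result limits what any sharper analysis of the one-shot rule could achieve.

**Theorem 4** (One-shot MultiKrum's lower bound). *Let $1\le m\le n-f$ and $d\ge1$.*

1. *With $j=\min(n-m,\lfloor(n-1)/2\rfloor)$, we have $\kappa^\star_m\ge j/(h-j)$.*
2. *If $f\ge1$ and $n\ge20f$, then $\kappa^\star_m\ge4f/(n-f)$.*

*Proof.* Both examples lie on a line.

(1) We may assume $j\ge1$. Put $j$ honest inputs at $1$ and all other inputs at $0$. Then $s(0)=(j-f)_+<n-j-f=s(1)$. There are at least $m$ zeros, so the output is $0$. We conclude from $\bar x_S=j/h$ and $\Sigma_S=j(h-j)/h^2$.

(2) Let $r=n-m=N+f$. If $r\ge4f$, apply (1). Otherwise, put $r$ honest inputs at $-1$, the other $m-f$ honest inputs at $0$, and the Byzantine inputs at $\tau$, where $0<\tau<(m-f-N)/(n-2f)$. The scores are
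$$s(-1)=m-f,\qquad s(0)=N+f\tau^2,\qquad s(\tau)=(m-f)\tau^2+N(1+\tau)^2.$$
The first is strictly the largest, so the output is $f\tau/m$. The ratio of squared error to honest variance is
$$\frac{(r+f\tau h/m)^2}{r(m-f)}\ge\frac{4f\tau h}{m(m-f)}.$$
Letting $\tau$ tend to its upper limit gives
$$\kappa^\star_m\ge\frac{4f}{n-2f}\Big(1-\frac{Nr}{m(m-f)}\Big).$$
Here $Nr\le12f^2$ and $m(m-f)\ge(n-4f)(n-5f)\ge12fh$. The parenthesis is thus at least $1-f/h=(n-2f)/h$. ∎

### 3.3 The gain from rescoring

We first compare the rules at equal $m$, and then let the one-shot rule use its best $m$.

**Corollary 1.** *If $(f+1)/(n-m)\to0$, then, in every dimension,*
$$\kappa^{\rm seq}_m=(1+o(1))\frac{n-m}{n+m},\qquad\kappa^\star_m\ge(1-o(1))\min\Big(1,\frac{n-m}{m}\Big).$$

*Proof.* Here $N\sim n-m\to\infty$ and $A\sim N/2$. Apply Theorems 1, 3 and 4(1). For $d<3$, use Proposition B.1 in place of Theorem 3. ∎

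**Corollary 2.** *We have $\kappa^{\rm seq}_m<4f/(n-f)\le\min_{m'}\kappa^\star_{m'}$ in both of the following cases:*

- *$f\ge2$ is even, $n\ge52f$ and $m=n-5f/2$;*
- *$f\ge1$, $n\ge200f$ and $m=n-3f$.*

*Proof.* Let $\rho=h/f$. Theorem 2 bounds $\kappa^{\rm seq}_m$ by $(3.81\rho-2.25)/(\rho-1.5)^2$ in the first case, and by $(3.94\rho-4)/(\rho-2)^2$ in the second. These are below $4/\rho$ for $\rho\ge51$ and $\rho\ge199$, respectively. Conclude with Theorem 4(2). ∎

## 4 Proofs

Fix the inputs and the honest set $S$, and assume $N\ge\max(1,f)$. Let $L=R_{m+1}$ be the set of unselected indices, and let $L_S=L\cap S$. If $p$ Byzantine indices are selected, then
$$|L|=N+f,\qquad|L_S|=N+p,\qquad|L\setminus S|=f-p.$$
For the analysis we run one extra round, with winner $z_{m+1}$. For $t\le m+1$, let $\sigma_t=s_{R_t}(z_t)$ be the winning score, and let $T_t$ be a neighborhood of $z_t$ in $R_t$. For a set $E$ of rounds, we write $V_E=V(\{i_t:t\in E\})$.

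### 4.1 Mean-variance relation

We repeatedly use the standard identities (see [BBFE26, Lemma 1])
$$\sum_{i\in I}\|x_i-y\|^2=V(I)+|I|\,\|\bar x_I-y\|^2,\qquad\sum_{i,j\in I,\ i<j}\|x_i-x_j\|^2=|I|\,V(I).\tag{1}$$

### 4.2 Two key lemmas

The first lemma says that the winning score can drop substantially only if the winners are spread out. Comparing consecutive rounds would give a factor $4$ in front of $V_E$. Theorem 1 needs a factor $2$, which we obtain by averaging over windows. The device is similar in spirit to the suffix averaging of [SZ13].

**Lemma 1.** *Let $t\le m$, and partition $\{t,\dots,m\}$ into two sets $E$ and $I$, possibly empty. Let $\Delta$ be the diameter of $\{z_1,\dots,z_{m+1}\}$. For every integer $\ell\ge1$,*
$$\sigma_t\le\sigma_{m+1}+\Big(2+\frac2\ell\Big)V_E+(|I|+2\ell)\Delta^2.$$

*Proof.* For rounds $u<u'\le m+1$, the set $T_{u'}\cup\{i_u,\dots,i_{u'-1}\}$ is a subset of $R_u$ of size $|R_u|-f$. Since $z_{u'}$ is a candidate in round $u$,
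$$\sigma_u\le\sigma_{u'}+\sum_{u\le c<u'}\|z_c-z_{u'}\|^2.\tag{2}$$

Write $E=\{e_1<\dots<e_J\}$ and $e_{J+1}=m+1$. Put $w_a=z_{e_a}$ and $\tau_a=\sigma_{e_a}-\Delta^2\,|I\cap[e_a,m]|$. Then $\tau_{J+1}=\sigma_{m+1}$. By (2), we have $\sigma_t\le\tau_1+|I|\Delta^2$, and for $a<a'$,
$$\tau_a-\tau_{a'}\le\sum_{a\le c<a'}\|w_c-w_{a'}\|^2\le(a'-a)\Delta^2.\tag{3}$$
This proves the lemma when $J\le\ell$.

When $J>\ell$, let $G_a=\sum_{i=0}^{\ell-1}(\ell-i)\tau_{a+i}$, and let $\bar w$ be the mean of $w_1,\dots,w_J$. For $1\le a\le J-\ell$, (3) and (1) give
$$G_a-G_{a+1}=\sum_{i=1}^\ell(\tau_a-\tau_{a+i})\le\sum_{a\le c<a'\le a+\ell}\|w_c-w_{a'}\|^2\le(\ell+1)\sum_{c=a}^{a+\ell}\|w_c-\bar w\|^2.$$
Summing over $a$ yields $G_1-G_{J-\ell+1}\le(\ell+1)^2V_E$. With $\omega=\ell(\ell+1)/2$, (3) also gives
$$G_1\ge\omega(\tau_1-\ell\Delta^2),\qquad G_{J-\ell+1}\le\omega(\sigma_{m+1}+\ell\Delta^2).$$
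Dividing by $\omega$ concludes the proof. ∎

The second lemma controls any point whose score in $L$ is close to the winning score.

**Lemma 2.** *Let $U\subset L$ have size $N-b$, where $0\le b<N$. Let $B,W\subset L\setminus U$ have size $b$. For every $z\in\mathbb R^d$,*
$$A(b)\|z\|^2\le Q(U\cup W)+\Big(1-\frac bN\Big)\Big(\sum_{j\in U\cup B}\|z-x_j\|^2-\sigma_{m+1}\Big).$$

*Proof.* Put $\varepsilon=b/N$, $k=N-b$, $u=\bar x_U$ and $D=\|z-u\|$. Note that $b(1-\varepsilon)=\varepsilon k$.

For $Y\in\{B,W\}$ and $i\in U$, we have $\sigma_{m+1}\le\sum_{j\in U\cup Y}\|x_i-x_j\|^2$. Averaging over $i\in U$ gives
$$\sigma_{m+1}\le\Big(2+\frac bk\Big)V(U)+\sum_{j\in Y}\|x_j-u\|^2.$$
Combine these inequalities with weight $\frac{1-\varepsilon}2$ for $Y=B$ and weight $\frac{1+\varepsilon}2$ for $Y=W$. For $j\in B$, Young's inequality (A.1) gives
$$\frac{1-\varepsilon}2\|x_j-u\|^2\le\|x_j-z\|^2+\frac{1-\varepsilon}{1+\varepsilon}D^2.$$
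Let $\lambda=\sum_{j\in U\cup B}\|z-x_j\|^2=kD^2+V(U)+\sum_{j\in B}\|z-x_j\|^2$. We obtain
$$\frac{k}{1+\varepsilon}D^2\le\frac{V(U)}{1-\varepsilon}+\frac{1+\varepsilon}2\sum_{j\in W}\|x_j-u\|^2+\lambda-\sigma_{m+1}.$$

Multiply by $1-\varepsilon$ and substitute $V(U)=Q(U)-k\|u\|^2$. For $j\in W$, use (A.1) in the form
$$\frac{1-\varepsilon^2}2\|x_j-u\|^2\le\|x_j\|^2+\frac{1-\varepsilon^2}{1+\varepsilon^2}\|u\|^2.$$
The result is
$$k(1-\varepsilon)\Big(\frac{D^2}{1+\varepsilon}+\frac{\|u\|^2}{1+\varepsilon^2}\Big)\le Q(U\cup W)+(1-\varepsilon)(\lambda-\sigma_{m+1}).$$
By (A.1) once more, the left side is at least $A(b)\|z\|^2$. ∎

### 4.3 The two upper bounds

Both proofs establish an inequality for an arbitrary origin and choose the origin at the end. We start with Theorem 2, which also handles bounded $N$ in Theorem 1.

***Proof of Theorem 2.*** Let $G=N+cf$. We claim that, for every origin,
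$$\Big\|m\bar z-\sum_{j\in S}x_j\Big\|^2\le G\,Q(S).\tag{4}$$
The vector on the left is $\sum_{t\le m,\ i_t\notin S}z_t-\sum_{j\in L_S}x_j$. If $p=0$, then (4) is Cauchy–Schwarz. Otherwise, this vector is the average of
$$\xi_t=pz_t-\sum_{j\in L_S}x_j$$
over the $p$ rounds with a Byzantine winner. It suffices to bound each $\xi_t$.

*Locating the winner.* Let $S_t=S\cap R_t$, $H=|S_t|$, $\mu=\bar x_{S_t}$ and $k=H-f$. Since $L_S\subset S_t$ and $N\ge f$, we have $k\ge p$. The set $T_t$ omits only $f$ indices of $R_t$, so we can choose $U\subset T_t\cap S_t$ of size $k$. Put $u=\bar x_U$.

As $|R_t|-f\le H$, the score of each $x_i$ is at most $\sum_{j\in S_t}\|x_i-x_j\|^2$. Averaging over $i\in U$ and using (A.2), we get
$$k\|z_t-u\|^2+V(U)\le\sigma_t\le V(S_t)+\frac HkV(U)+H\|u-\mu\|^2\le\frac HkV(S_t)+V(U).\tag{5}$$
Hence $\|z_t-u\|^2\le H\,V(S_t)/k^2$.

*Bounding $\xi_t$.* Put $\eta=p/k\in(0,1]$. Write
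$$\xi_t=p(z_t-u)+\sum_{j\in S_t}\gamma_jx_j,\qquad\gamma_j=\eta\mathbf 1_U(j)-\mathbf 1_{L_S}(j).$$
We have $\sum_j\gamma_j=-N$. Since $|U\cap L_S|\ge N+p-f$, we also have
$$\sum_j\gamma_j^2\le\Gamma:=N+p-\eta(2N-2f+p).$$
Now $\sum_j\gamma_jx_j=-N\mu+\sum_j(\gamma_j+N/H)(x_j-\mu)$ and $p^2H/k^2=\eta(p+\eta f)$. Therefore
$$\|\xi_t\|\le N\|\mu\|+\Big(\sqrt{\eta(p+\eta f)}+\sqrt{\Gamma-N^2/H}\Big)\sqrt{V(S_t)}.$$
Since $H\|\mu\|^2+V(S_t)\le Q(S)$, Cauchy–Schwarz gives $\|\xi_t\|^2\le\Phi\,Q(S)$, where
$$\begin{aligned}
\Phi&=\frac{N^2}H+\Big(\sqrt{\eta(p+\eta f)}+\sqrt{\Gamma-N^2/H}\Big)^2\\
&\le\frac{N^2}H+\Big(1+\frac1{2\eta}\Big)\eta(p+\eta f)+(1+2\eta)\Big(\Gamma-\frac{N^2}H\Big)\\
&=N(1-4\eta^2)+p\Big(\frac32+2\eta-2\eta^2\Big)+f\Big(\frac{5\eta}2+5\eta^2\Big)-\frac{2\eta N^2}H.
\end{aligned}$$
Use $p\le f$ and $H\le f(1+\eta)/\eta$. With $\nu=N/f$, this yields $\Phi\le N+f\psi_\nu(\eta)$, where
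$$\psi_\nu(\eta)=\frac32+\frac{9\eta}2-(4\nu-3)\eta^2-\frac{2\nu^2\eta^2}{1+\eta}.$$

This expression decreases with $\nu$. On $[0,1]$, the function $\eta^2/(1+\eta)$ lies above $\eta^2/2$. By convexity, it also lies above its tangents $(24\eta-4)/49$ and $(11\eta-1)/36$. Thus
$$\begin{aligned}
\psi_1(\eta)&\le\tfrac32+\tfrac92\eta-2\eta^2\le4,\\
\psi_{3/2}(\eta)&\le\tfrac32+\tfrac{18}{49}+\tfrac{225}{98}\eta-3\eta^2\le2.31,\\
\psi_2(\eta)&\le\tfrac32+\tfrac29+\tfrac{37}{18}\eta-5\eta^2\le1.94.
\end{aligned}$$
This proves (4).

*Choosing the origin.* Let $y=\bar z-\bar x_S$, and place the origin at $\bar x_S+\alpha y$. Then (4) reads
$$(m+N\alpha)^2\|y\|^2\le Gh\,(\Sigma_S+\alpha^2\|y\|^2).$$
Taking $\alpha=mN/(Gh-N^2)$ gives $m^2\|y\|^2\le(Gh-N^2)\Sigma_S=(Nm+cfh)\Sigma_S$. ∎

***Proof of Theorem 1.*** If $N$ is bounded by an absolute constant, so is $f$, and Theorem 2 gives $\kappa^{\rm seq}_m=O(1/n)$. We may thus assume that $N$ exceeds a large absolute constant.

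With $\varepsilon=b/N$, we have
$$-A'(b)=\frac{(1-\varepsilon)(5+3\varepsilon)}{(2+\varepsilon+\varepsilon^2)^2}.$$
For $\varepsilon\le1/8$, this lies in $[1,5/4]$ and equals $5/4-O(\varepsilon)$. Since $A(0)=N/2$, it follows that
$$\frac N3\le\frac N2-\frac{5f}4\le A\le\frac N2-f,\qquad A(b)\ge A+f-b\quad(0\le b\le f).\tag{6}$$

We will show that, for every origin,
$$Q(S)\ge\big(m+A-O(\sqrt N)\big)\|\bar z\|^2.\tag{7}$$
We may assume $\bar z\ne0$ and rescale so that $\max_{t\le m}\|z_t\|=1$. Let $z=z_{t_0}$ attain this maximum. Put
$$V=V_{\{1,\dots,m\}},\qquad X=Q(L_S)+V-p.$$
The selected Byzantine vectors have norm at most $1$, so $Q(S)\ge m\|\bar z\|^2+X$. If $X\ge A$, then (7) holds. From now on we therefore assume
$$Q(L_S)+V\le A+p\le N/2.\tag{8}$$

*Step 1: every winner nearly wins the extra round.* For $y\in\mathbb R^d$, split a neighborhood of $y$ in $L$ into its honest part $U$ and its Byzantine part $B$. Then $b=|B|\le f-p$. Apply Lemma 2 with any $W\subset L_S\setminus U$ of size $b$. By (6) and translation invariance, for every $o\in\mathbb R^d$,
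$$(A+p)\|y-o\|^2\le\sum_{j\in L_S}\|x_j-o\|^2+\big(s_L(y)-\sigma_{m+1}\big)_+.\tag{9}$$
With (8), this gives $\|z_{m+1}\|\le1$, so $\Delta\le2$.

Fix $t\le m$ and $E=\{t,\dots,m\}$. Since $|T_t\cap L|\ge N$,
$$s_L(z_t)\le\sum_{j\in T_t\cap L}\|z_t-x_j\|^2=\sigma_t-\sum_{u\in E,\ i_u\in T_t}\|z_t-z_u\|^2.\tag{10}$$
The last sum omits at most $f$ rounds of $E$, so it is at least $\max(0,V_E-4f)$. Lemma 1 with $\ell=\lceil\sqrt N\rceil$, together with $V_E\le V\le N/2$, gives $\sigma_t\le\sigma_{m+1}+2V_E+O(\sqrt N)$. Hence
$$s_L(z_t)-\sigma_{m+1}\le V+\min(V,4f)+O(\sqrt N).\tag{11}$$
Taking $y=z$ and $o=0$ in (9), we find
$$X\ge A-\min(V,4f)-O(\sqrt N).\tag{12}$$

As $V\le X+f$, (12) implies $X\ge(A-f)/2-O(\sqrt N)\ge N/10$. To prove (7), it therefore suffices to show
$$X\ge A\|\bar z\|^2-O(\sqrt N).\tag{13}$$
Indeed, (13) then gives $A\|\bar z\|^2\le X(1+O(N^{-1/2}))$, and so $X\ge(A-O(\sqrt N))\|\bar z\|^2$.

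If $m\le A$, then $V\le m(1-\|\bar z\|^2)\le A(1-\|\bar z\|^2)$, and (12) gives (13). It also gives (13) if $4f\le A(1-\|\bar z\|^2)$. We are left with the case
$$N\ge C_0f,\qquad\|\bar z\|^2\ge1-12f/N.$$
Put $\delta=f/N+N^{-1/2}$. Steps 2 and 3 remove the loss $4f$ from (12).

*Step 2: the winners lie in a ball of radius about $1/2$.* Let $\mu=\bar x_{L_S}$, so that $\|\mu\|\le1$ by (8). For $t\le m+1$, apply (9) with $y=z_t$ and $o=2\mu-z_t$. Using (1) and (11), which is trivial for $t=m+1$, we obtain
$$(4A+3p-N)\|z_t-\mu\|^2+(N+p)\|\mu\|^2\le Q(L_S)+V+O(\delta N).$$
By (6) and (8), this yields
$$\|z_t-\mu\|^2+\|\mu\|^2\le\tfrac12+O(\delta).\tag{14}$$
By convexity, (14) also holds with $\bar z$ in place of $z_t$.

The parallelogram identity now gives $\|y\|^2+\|y-2\mu\|^2\le1+O(\delta)$ for $y\in\{z,\bar z\}$. Both points have squared norm $1-O(\delta)$, so both are within $O(\sqrt\delta)$ of $2\mu$. In particular, $\|\mu\|^2\ge1/4-O(\sqrt\delta)$. Returning to (14), we conclude that
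$$\|z-\bar z\|=O(\sqrt\delta),\qquad\Delta^2\le1+O(\sqrt\delta).\tag{15}$$

*Step 3: winners missing from the neighborhood of $z$.* Let $T=T_{t_0}$, and let $q\le f$ be the number of rounds $u\in[t_0,m]$ with $i_u\notin T$. Then $|T\cap L|=N+q$. We show that each missing winner costs about $1/2$, and that the $q$ additional neighbors in $L$ pay for this.

Let $I$ consist of those $q$ rounds for which $\|z_u-z\|^2>1/2$, and put $E=\{t_0,\dots,m\}\setminus I$. For $t=t_0$, the last sum in (10) is at least $V_E-(q-|I|)/2$. Lemma 1 with $\ell=\lceil\sqrt N\rceil$ then gives
$$\sum_{j\in T\cap L}\|z-x_j\|^2\le\sigma_{m+1}+V_E+|I|\Delta^2+\frac{q-|I|}2+O(\sqrt N).$$
By (15),
$$V\ge V_E+\sum_{u\in I}\|z_u-\bar z\|^2\ge V_E+|I|\big(\tfrac12-O(\sqrt\delta)\big).$$
Combining these bounds with the bound on $\Delta$ in (15), we get
$$\sum_{j\in T\cap L}\|z-x_j\|^2-\sigma_{m+1}\le V+q\big(\tfrac12+O(\sqrt\delta)\big)+O(\sqrt N)=:\Lambda,\tag{16}$$
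where $\Lambda\ge0$.

Put $g=\min(f,p+q)$. We claim that
$$A(f-g)\le Q(L_S)+\Lambda-\frac{p+q-g}2.\tag{17}$$

- If $p+q\le f$, discard $q$ indices from $T\cap L$, Byzantine ones first. At most $f-p-q=f-g$ of the remaining $N$ indices are Byzantine. Apply Lemma 2 to these $N$ indices as in Step 1, and use (16).
- If $p+q>f$, then $T\cap L$ contains at least $N+p+q-f$ honest indices. Among them, choose disjoint sets $U$ and $P$ of sizes $N$ and $p+q-f$. Lemma 2 with $b=0$, together with (16), gives
$$A(0)\le Q(L_S)+\Lambda-\sum_{j\in P}\big(\|x_j\|^2+\|z-x_j\|^2\big).$$
Each term of the sum is at least $\|z\|^2/2=1/2$.

This proves (17). Now $A(f-g)\ge A+(5/4-O(\delta))g$ and $\max(p,q)\le g$. Therefore
$$X\ge A+\frac{3g}4-\frac p2-O(\sqrt\delta)\,g-O(\sqrt N)\ge A+g\big(\tfrac14-O(\sqrt\delta)\big)-O(\sqrt N).$$
The implied constants do not depend on $C_0$. The coefficient of $g$ is thus nonnegative once $C_0$ and $N$ are large enough. This proves (13), and hence (7).

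*Step 4: choosing the origin.* Write (7) as $Q(S)\ge M\|\bar z\|^2$, where $M=m+A-C_1\sqrt N$ and $C_1$ is absolute. For large $N$, we have $h/4\le M<h$. Let $y=\bar z-\bar x_S$, and place the origin at $\bar x_S-\alpha y$. Then
$$h(\Sigma_S+\alpha^2\|y\|^2)\ge M(1+\alpha)^2\|y\|^2.$$
The choice $\alpha=M/(h-M)$ gives $\|y\|^2\le(h/M-1)\Sigma_S$. Finally, $h/M-1=K(n,f,m)+O(\sqrt N/n)$. ∎

## 5 Numerical illustrations

Table 2 evaluates the formulas in the limit $n\to\infty$, for $d\ge3$. Its last row has a positive Byzantine proportion and satisfies the explicit conditions $N\ge8f$ and $m\le A$ of Theorem 1.

| $f/n$ | $m/n$ | One-shot, upper bound [BBFE26] | One-shot, lower bound | Sequential, exact limit |
|---|---|---|---|---|
| $\to0$ | 0.10 | 5.83 | 1 | 0.818 |
| $\to0$ | 0.50 | 2 | 1 | 0.333 |
| $\to0$ | 0.90 | 1.11 | 0.111 | 0.053 |
| 0.05 | 0.25 | 6.15 | 1.111 | 0.757 |

*Table 2: Limiting robustness coefficients, rounded.*

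When $f/n\to0$, the one-shot coefficient stays above $1-o(1)$ until half of the inputs are averaged. The limiting sequential coefficient has no plateau: it decreases strictly with $m/n$ from the start.

## 6 Concluding remarks

Recomputing the scores makes MultiKrum provably more robust. In the range of Theorem 1, the attack of Theorem 3 identifies the limit of this improvement.

Two questions remain open. First, we have not computed $C_0$, and we do not know the largest range of $f/N$ in which $K(n,f,m)$ is asymptotically exact. Second, the best choice of $m$ has $n-m$ of order $f$. For $f\to\infty$ and $f/n\to0$, Theorem 2 and Proposition B.1 place the best sequential coefficient between $(\sqrt{3/2}-o(1))f/n$ and $(3.81+o(1))f/n$. Rescoring therefore passes the one-shot barrier $4f/n$ and does not reach the universal bound $f/n$, but we have not determined the exact constant.

## Appendix A. Elementary relations

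For $\alpha,\beta>0$, Young's inequality reads
$$\frac{\|x+y\|^2}{\alpha+\beta}\le\frac{\|x\|^2}\alpha+\frac{\|y\|^2}\beta.\tag{A.1}$$
For $\emptyset\ne I\subsetneq J$, identity (1) gives $V(J)=V(I)+V(J\setminus I)+\frac{|I||J|}{|J|-|I|}\|\bar x_I-\bar x_J\|^2$. Hence
$$|J|\,\|\bar x_I-\bar x_J\|^2\le\frac{|J|-|I|}{|I|}\big(V(J)-V(I)\big).\tag{A.2}$$

## Appendix B. A lower bound for the sequential rule, for all $m$ and $d$

**Proposition B.1.** *Let $r=n-m\ge\max(2,2f)$ and $j=\lfloor r/2\rfloor$. Then $\kappa^{\rm seq}_m\ge j/(h-j)$. If moreover $f\ge2$ and $r\le3f$, then $\kappa^{\rm seq}_m\ge3(f-1)^2/(rh)$. Consequently, $\kappa^{\rm seq}_m\ge\sqrt{3/2}\,(f-2)/h$ for every $m\le n-2f$.*

*Proof.* For the first bound, put $j$ honest inputs at $1$ and all other inputs at $0$. In each of the $m$ rounds, the number $a$ of remaining zeros satisfies $a\ge r+1-j>j\ge f$. Inductively, $s(0)=j-f<a-f=s(1)$, so only zeros are selected. The ratio is $j/(h-j)$.

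For the second bound, let $j'=\lfloor r/3\rfloor\in[1,f]$. Put $j'$ honest inputs at $-1$, the other honest inputs at $0$, and the Byzantine inputs at $1$. The outer clusters have size at most $f$, so a vector in a cluster of current size $a$ has score $(|R_t|-f-a)_+$. As $|R_t|>2f$, the winner always belongs to a largest cluster. As $|R_t|>3j'$, it is never at $-1$.

If no zero is selected, then $\bar z=1$. Otherwise, consider the last round in which a zero is selected. It shows that the number of unselected Byzantine inputs exceeds the number of unselected zeros by at most one. These two numbers sum to $r-j'\le2j'+2$, so $p\ge f-j'-1$, and $\bar z=p/m\ge p/h$. In both cases $\bar z-\bar x_S\ge(f-1)/h$, while $\Sigma_S\le j'/h\le r/(3h)$. This proves the second bound.

The last claim is trivial for $f\le2$. Otherwise, use the first bound if $r\ge\sqrt6f$, and the second if $r<\sqrt6f$. ∎

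## Appendix C. The robustness of Bulyan

Bulyan [EGR18] selects $m=n-2f$ vectors sequentially. In each coordinate, it then averages the $\beta=n-4f$ selected values closest to their median. We use the scores of Section 2.1.

**Proposition C.1.** *For $f\ge1$ and $n>4f$, we have $\kappa^\star(\mathrm{Bulyan})\le170\,f/(n-2f)$.*

This matches the universal lower bound up to the constant, which we have not optimized.

*Proof.* Place the origin at $\bar x_S$, and note that $h/m\le3/2$. Theorem 2 gives $\|\bar z\|^2\le7f\Sigma_S/m$.

Consider a Byzantine winner $z_t$, with $u$ and $k\ge p$ as in (5). Averaging the scores over $S_t$ gives $k\|z_t-u\|^2\le\sigma_t\le2Q(S)$. Also $k\|u\|^2\le Q(S)$. Thus $\|z_t\|^2\le6Q(S)/p$, and so $\sum_{t\le m}\|z_t\|^2\le7h\Sigma_S$.

Fix a coordinate. Let $\bar y$ and $v$ be the mean and variance of the selected values, and let $y^*$ be the output. By (A.2), $(y^*-\bar y)^2\le2fv/\beta$. The mean absolute deviation from the median is at most $\sqrt v$. It bounds the distance from the median to both $\bar y$ and $y^*$, so $(y^*-\bar y)^2\le4v$.

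Since $\min(2f/\beta,4)\le10f/m$, summing over coordinates gives
$$\|\mathrm{Bulyan}-\bar z\|^2\le\frac{10f}m\cdot\frac{7h}m\,\Sigma_S\le\frac{105f}m\,\Sigma_S.$$
We conclude with $(\sqrt{105}+\sqrt7)^2<170$. ∎
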